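# The Price of Adversarial Timing in Corrupted Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two kinds of corruption in stochastic bandits with arbitrary structure. In the first, rounds are corrupted at random at a fixed rate. In the second, an adaptive adversary spends an unknown budget whenever it likes. We prove that for every bandit problem a unit of the second kind costs at most $O(\log T/\log\log T)$ times as much regret as a unit of the first, and that this factor is necessary. The upper bound is a black-box reduction with polynomial overhead that does not depend on the number of actions or the size of the model class. It also converts offline optimizers that tolerate approximate values into corruption-robust bandit algorithms, with almost no statistical overhead.

## 1 Introduction

This paper asks what adversarial corruption costs in an arbitrary stochastic bandit problem. Lykouris, Mirrokni and Paes Leme (2018) introduced the corrupted model for $K$ arms. Gupta, Koren and Talwar (2019) showed that an unknown amount $C$ of corruption adds only $O(KC)$ to the regret. They asked for the right coefficient of $C$, and for extensions to other settings. These questions have since been answered for several classes, each with its own algorithm.

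Gupta et al. also singled out an easy special case, in which every round is corrupted independently with probability $\eta$. Each mean then moves by at most $\eta$, and standard algorithms survive. They offered this case as evidence for what should be achievable in general.

We determine how good that evidence is. An adversary who chooses *when* to corrupt can ruin one step of a long computation, and with it every later step, at a tiny fraction of the total cost. One might therefore expect timing to be worth a polynomial factor. We show that its worst-case value is $\Theta(\log T/\log\log T)$.

### 1.1 The model

The mean rewards form an unknown function $\mu$ from a known class $\mathcal F$. We make no assumption on $\mathcal F$. In each of $T$ rounds, an adversary may alter the rewards before seeing the player's current action. The player does not know the total alteration $C$, and her regret is measured under $\mu$.

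### 1.2 Our results

**Theorem** (Theorems 7 and 10, informal). *Suppose that $\mathcal F$ admits regret $AT^{1-\gamma}+\kappa\eta T$ under corruption at a known fixed rate $\eta$. Then, against an adaptive adversary with unknown budget, it admits regret*
$$\widetilde O\big(A\kappa T^{1-\gamma/6}\big)+O\Big(\kappa\,\frac{\log T}{\log\log T}\,C\Big).$$
*The factor $\log T/\log\log T$ cannot be improved, even if the first term is relaxed to $\mathrm{poly}(A,\kappa)\,T^{1-\Omega(1)}$.*

Throughout, $\widetilde O$ hides logarithmic factors, none of which involves the number of actions or the size of $\mathcal F$.

The loss in the exponent of $T$ comes from handling arbitrary algorithms. It disappears for deterministic algorithms that work with estimates of means. Suppose that $D$ batches of $w$ value queries find an $\epsilon$-optimal action.

- If errors $\epsilon/\kappa$ in the answers are tolerated, we obtain regret $\widetilde O\big((\kappa^2wD^{1+o(1)})^{1/3}T^{2/3}\big)+O(\kappa C\log D/\log\log D)$ (Theorem 6).
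- If errors $(\epsilon+\Delta(a))/\kappa$ are tolerated at actions with gap $\Delta(a)$, we obtain regret $\widetilde O\big(\kappa\sqrt{wD^{1+o(1)}T}+\kappa C\big)$ (Theorem 8).

For example, every class of eluder dimension $d$ admits regret $\widetilde O(d^{1+o(1)}\sqrt T+\sqrt d\,C)$. Both terms are nearly optimal already for linear bandits.

The main difficulty is that estimates are real numbers. A natural defense is to re-measure old answers and rewind when one looks wrong. But the adversary can plant a borderline answer cheaply, wait until much has been built on it, and then push it over the threshold. Old answers must therefore get more slack than young ones. Our upper and lower bounds determine how much slack has to accumulate.

### 1.3 Related work

For $K$ arms, Zimmert and Seldin (2021) obtain an $O(C)$ term in expectation. For linear bandits, Lee et al. (2021) treat linear corruptions. Liu et al. (2024) prove the bound $\widetilde O(d\sqrt T+\sqrt d\,C)$ for arbitrary corruptions, matching a lower bound of Lattimore, Szepesvári and Weisz (2020). For eluder dimension $d$, Ye et al. (2023) obtain a corruption term $dC$ and a main term that involves covering numbers. Their setting is contextual and their adversary is stronger.

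Existing reductions start from algorithms that already withstand adversarial timing. Wei, Dann and Zimmert (2022) remove the knowledge of $C$, and Dann, Wei and Zimmert (2023) start from fully adversarial algorithms. Chen and Rakhlin (2025) analyze fixed-rate contamination for general classes through a decision-estimation coefficient, with upper bounds that depend on the logarithm of the class size.

Nie et al. (2023) turn error-tolerant offline algorithms into bandit algorithms without corruption. Theorem 6 makes their framework robust for deterministic offline algorithms. Liu et al. (2024) show that robustness to corruption implies robustness to errors proportional to the gap. Theorem 8 is a converse for query algorithms.

Rewinding on error comes from interactive coding (Schulman, 1996) and noisy decision trees (Feige et al., 1994). There the correct transcript is unique, and interactive coding tolerates a constant fraction of adversarial errors. Theorem 10 shows that the analogue for approximate answers is false. Its accumulation of error across scales resembles the lower bound for gradient clock synchronization (Fan and Lynch, 2004). Its underlying game is related to online independent sets with several candidate solutions (Halldórsson et al., 2002). Sampling at random times and forgetting old epochs are ideas we take from Gupta et al. (2019).

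## 2 Setup: Structured Bandits with Adversarial Corruptions

The action set $\mathcal A$ is finite but may be arbitrarily large. The mean function $\mu$ belongs to $\mathcal F\subseteq[0,1]^{\mathcal A}$. In round $t$:

1. A fresh reward vector $R^t\in[0,1]^{\mathcal A}$ with mean $\mu$ is drawn.
2. The adversary sees $R^t$ and the entire past, and produces $\widetilde R^t\in[0,1]^{\mathcal A}$.
3. The player picks $a_t$, possibly using fresh randomness, and observes $\widetilde R^t_{a_t}$.

Let $\mu^\star=\max_a\mu(a)$ and $\Delta(a)=\mu^\star-\mu(a)$. The regret is $\sum_t\Delta(a_t)$. Let $\mu_t$ be the expectation of $\widetilde R^t$ given everything before round $t$, and set
$$c_t=\|\mu_t-\mu\|_\infty,\qquad C=\sum_t c_t .$$
A *fixed-rate adversary* of rate $\eta$ may act only on rounds selected independently with probability $\eta$. Such an adversary has $C\le\eta T$.

A *query algorithm* of depth $D$ and width $w$ runs for $D$ steps. In each step it names a batch of at most $w$ actions, based on the transcript so far, and receives a real answer for each. At the end it outputs an action. We assume $D\ge16$, and we let a finished algorithm produce empty batches.

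A transcript is *$\tau$-accurate* if every answer is within $\tau$ of the corresponding mean. More generally, a query may carry a *scale* $\sigma\in[1,1/\tau]$, which relaxes its allowed error to $\sigma\tau$. Scales other than $1$ are used only in Section 4.3.

**Remarks.** Gupta et al. measure corruption by $C'=\sum_t\|\widetilde R^t-R^t\|_\infty$. By Fact B in the appendix, $C\le2C'+2\ln(1/\delta)$ with probability $1-\delta$. So our upper bounds also hold for their measure.

Our lower bound uses Bernoulli means in $[1/4,3/4]$ and shifts $c_t\le1/4$. Such a shift is realized by redrawing the reward vector, with probability $4c_t$, from the means $\mu+(\mu_t-\mu)/(4c_t)$. This gives $\mathbb E C'\le4\,\mathbb E C$, so the lower bound transfers as well.

## 3 The TENURE Algorithm

TENURE simulates a query algorithm $B$ and keeps its transcript on a stack. Every answer is re-measured over longer and longer time intervals. Each check that an answer passes earns it one more unit of slack. An answer that fails is popped, together with everything above it.

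Checking at all time scales would accumulate about $\log D$ units. We instead check at every $m$-th scale, where $m\approx\frac12\log\log D$, and fill in the missing scales in only a few places. No fixed choice of places works against every adversary. So we run one stack for each choice, and show that some stack finishes.

**Parameters.** Fix $\tau,\beta\in(0,1)$ and let $m=\lfloor\frac12\log_2\log_2D\rfloor$. Let $H$ be the least positive multiple of $m$ with $2^H\ge2D(H+1)^{2^m}$, and let $n=2^H$.

For each $G\subseteq\{0,\dots,H/m-1\}$ with $|G|\le2^m$, define the *schedule*
$$F_G=\{0,m,2m,\dots,H\}\cup\bigcup_{g\in G}\{gm,gm+1,\dots,gm+m\}.$$
There are $P\le(H+1)^{2^m}$ schedules. Each has at most $L=H/m+m2^m+1$ elements, called *levels*. Set
$$\theta=\tau/L,\qquad S=48\,\theta^{-2}\ln(2PnLw/\beta),\qquad N=2nPLwS .$$
Since $2^m\le\sqrt{\log_2D}$, we have $P=D^{o(1)}$ and $n=D^{1+o(1)}$. Hence
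$$L=O\Big(\frac{\log D}{\log\log D}\Big),\qquad N=\frac{D^{1+o(1)}\,w\log(2w/\beta)}{\tau^2}.$$

**Time.** The algorithm runs for $E\ge N$ rounds, where $E$ is a power of two. These are divided into *slots* $0,\dots,2n-1$ of $\ell=E/(2n)$ rounds each. An *interval of level $j\le H$* is a set of slots of the form $[i2^j,(i+1)2^j)$. We write $\eta(I)$ for the average of $c_t$ over the rounds of an interval $I$.

For $s<n$, let $J_0(s)=\{s\}$. For $j\ge1$, let $J_j(s)$ be the level-$j$ interval that follows the one containing $s$. Then:

- $J_j(s)\subseteq[s,s+2^{j+1})$;
- the right endpoint of $J_j(s)$ strictly increases with $j$;
- $J_H(s)=[n,2n)$.

An *entry* is a batch pushed on a stack. A *measurement* consists of an entry, a level $j$ in its stack's schedule, and a query $(a,\sigma)$ in the entry. If the entry was born in slot $s$, the measurement is *open* during $J_j(s)$, even if the entry has been popped.

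> **Algorithm 1: TENURE.** Start an empty stack for each schedule $F$. For $s=0,\dots,2n-1$:
>
> 1. If $s<n$, give $B$ the transcript on each stack and push its next batch on that stack. If $B$ is randomized, use fresh coins.
> 2. In each round of the slot, select at most one open measurement. A measurement of level $j$ and query $(a,\sigma)$ is selected with probability $S/(\sigma^22^j\ell)$, and then $a$ is played. If none is selected, the round is *free*.
> 3. At the end of the slot, each measurement that closes yields an estimate $\hat\mu_j(a)$, equal to $\sigma^2/S$ times the total reward it collected. Record the level-$0$ estimates as the answers of the new entries.
> 4. If an entry on a stack with schedule $F$ has a new estimate with $|\hat\mu_j(a)-\hat\mu_0(a)|>|F\cap[1,j]|\,\sigma\theta$, pop it and all entries above it.
>
> Return the first $D$ entries of any stack that has at least $D$.

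A slot lies in $J_j(s)$ for at most $2^j$ values of $s$. So the probabilities in step 2 sum to at most $PLwS/\ell=N/E$. The algorithm executes $nP=D^{1+o(1)}$ steps of $B$, and its remaining work is polynomial in $E$.

**Theorem 1.** *With probability at least $1-\beta$ the following holds. If the total corruption during the $E$ rounds is at most $\tau E/(288L)$, then TENURE returns a complete $\tau$-accurate transcript of $B$.*

Let $\mathcal E$ be the event that every measurement satisfies
$$|\hat\mu_j(a)-\mu(a)|\le\sigma\theta/4+\eta(J_j(s)),$$
where $s$ is the birth slot of its entry.

**Lemma 2.** $\Pr[\mathcal E]\ge1-\beta$.

*Proof.* A measurement is determined before it opens. In each of its $2^j\ell$ rounds it is selected with probability $p=S/(\sigma^22^j\ell)$, independently of the current rewards given the past. The reward it collects in round $t$ thus has conditional mean $p\mu_t(a)$ and conditional variance at most $p$.

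Apply Fact A with $v=S/\sigma^2$ and $x=\sigma\theta/4$. The estimate is within $\sigma\theta/4$ of the average of $\mu_t(a)$, except with probability $2e^{-\theta^2S/48}=\beta/(PnLw)$. That average is within $\eta(J_j(s))$ of $\mu(a)$. There are at most $PnLw$ measurements. ∎

For the rest of this section we assume $\mathcal E$. Every entry passes level $0$ trivially.

**Lemma 3.** *If an entry born in slot $s$ has passed level $j$, then each of its answers has error at most $\sigma\tau-\frac34\theta+\eta(J_j(s))$.*

*Proof.* The answer is within $(L-1)\sigma\theta$ of $\hat\mu_j(a)$. Add the bound from $\mathcal E$, and use $L\theta=\tau$ and $\sigma\ge1$. ∎

Call an interval *heavy* if $\eta(I)>\theta/4$. Let $\mathcal H$ be the family of maximal heavy intervals, which are pairwise disjoint. Call a slot $t$ *exposed* if $\mathrm{dist}(t,I)\le4|I|$ for some $I\in\mathcal H$. Define
$$G(t)=\big\{\lfloor\mathrm{level}(I)/m\rfloor:\ I\in\mathcal H,\ \mathrm{dist}(t,I)\le2^{m+1}|I|\big\}.$$

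**Lemma 4.** *Let $t<n$ be a slot that is not exposed, and suppose $G(t)\subseteq G$. Then the entry born in slot $t$ on the stack with schedule $F_G$ is never popped.*

*Proof.* Suppose it is popped. Then an entry born in some slot $s\le t$ fails at some level $j$, with $t<s+2^{j+1}$. That entry passed the preceding level $i$ of the schedule. The two thresholds differ by $\sigma\theta$, so some query has $|\hat\mu_j(a)-\hat\mu_i(a)|>\sigma\theta$.

By $\mathcal E$, one of $J_i(s)$ and $J_j(s)$ is heavy. Let $I\in\mathcal H$ contain it. Then $\mathrm{level}(I)\ge i$ and $\mathrm{dist}(t,I)\le2^{j+1}$.

Since $t$ is not exposed, $\mathrm{level}(I)\le j-2$. So the consecutive levels $i<j$ of $F_G$ differ by more than one. This forces $i=gm$ and $j=gm+m$ for some $g\notin G$. But then $\lfloor\mathrm{level}(I)/m\rfloor=g$ and $\mathrm{dist}(t,I)\le2^{m+1}|I|$. Hence $g\in G(t)\subseteq G$, a contradiction. ∎

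**Lemma 5.** *Suppose the corruption is at most $\tau E/(288L)$. Then no interval of level $H$ is heavy, and at least $n/2$ slots $t<n$ are not exposed and have $|G(t)|\le2^m$.*

*Proof.* Let $U=\sum_{I\in\mathcal H}|I|$. Disjointness gives $U\ell\theta/4\le\theta E/288$, so $U\le n/36$. This proves the first claim.

At most $9U\le n/4$ slots are exposed. Moreover,
$$\sum_t|G(t)|\le(2^{m+2}+1)\,U\le5\cdot2^mU .$$
So at most $5U\le n/4$ slots have $|G(t)|>2^m$. ∎

*Proof of Theorem 1.* By the pigeonhole principle, at least $n/(2P)\ge D$ of the slots in Lemma 5 have the same set $G(t)$. By Lemma 4, the corresponding stack ends with at least $D$ entries.

Every stack holds a transcript of $B$ at all times, because only suffixes are removed. Every entry that remains at the end has passed level $H$. Since $[n,2n)$ is not heavy, Lemma 3 shows that its answers are accurate. ∎

## 4 Regret Bounds

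In this section $\kappa\ge1$, the player does not know $C$, and all regret bounds hold with probability $1-\delta$. Each intermediate event is given failure probability $\beta=\delta/\mathrm{poly}(T)$. The notation $\widetilde O$ hides powers of $\log(wT/\delta)$.

### 4.1 Offline optimizers

In this subsection $\mu^\star$ may be any benchmark in $[0,1]$, such as $\alpha\max_a\mu(a)$.

**Theorem 6.** *Let $\epsilon_0\in[1/T,1]$. Suppose that for every $\epsilon\in[\epsilon_0,1]$ there is a deterministic query algorithm $B_\epsilon$, of depth $D$ and width $w$, whose output has gap at most $\epsilon$ on every $(\epsilon/\kappa)$-accurate transcript, for every $\mu\in\mathcal F$. Then some player has regret at most*
$$O(\epsilon_0T)+\widetilde O\Big(\frac{\kappa^2wD^{1+o(1)}}{\epsilon_0^2}\Big)+O\Big(\kappa\,\frac{\log D}{\log\log D}\,C\Big).$$
*The player runs in time polynomial in $T$ and in the running time of the $B_\epsilon$.*

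*Proof.* Consider the $q=O(\log T)$ powers of two $\epsilon\in[\epsilon_0,1]$. Let $N$ be the largest of their sample requirements in Theorem 1, with $\tau=\epsilon/\kappa$.

Play in epochs of lengths $E_e=2^{e-1}E_1$, where $E_1$ is the least power of two that is at least $qN$. In every epoch, run a new instance of TENURE for each $B_\epsilon$. Their selection probabilities sum to at most $qN/E_e\le1$, so we can make the selections mutually exclusive. The $q$ outputs form a list, to which a failed instance contributes an arbitrary action. In the free rounds of the next epoch, run Exp3.P on this list.

The first epoch costs at most $E_1$. By Fact B, the rounds that are not free cost $\widetilde O(N)$ in total.

Let $C_e$ be the corruption in epoch $e$, and let $\eta_e=C_e/E_e$. By Theorem 1, every instance with $\epsilon\ge288\kappa L\eta_e$ succeeds. So the list from epoch $e$ contains an action with gap at most
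$$2\epsilon_0+576\,\kappa L\eta_e .$$
This also holds when no such instance exists, because gaps are at most one.

By Fact C, the free rounds of epoch $e+1$ cost at most
$$4\epsilon_0E_e+1152\,\kappa LC_e+2C_{e+1}+\widetilde O(\sqrt{E_e}).$$
Sum over the epochs, and use $\widetilde O(\sqrt T)\le\epsilon_0T+\widetilde O(1/\epsilon_0)$. ∎

Optimizing $\epsilon_0$ gives the $T^{2/3}$ bound of Section 1.2. At $C=0$ it matches the uncorrupted rate of Nie et al. (2023), up to $D^{o(1)}$ and logarithmic factors.

### 4.2 Corruption at a fixed rate

We now start from an arbitrary bandit algorithm. Randomization creates a new difficulty, because the adversary can force a rewind whenever it dislikes the algorithm's coins. We run many copies that are always rewound together, so that the adversary has too few choices to bias all of them.

**Theorem 7.** *Let $A\ge1$ and $\gamma\in(0,1]$. Suppose that for every horizon $D$ and rate $\eta$, some player has expected regret at most $AD^{1-\gamma}+\kappa\eta D$ on every Bernoulli instance in $\mathcal F$, against every fixed-rate adversary of rate $\eta$. Then some player has regret at most*
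$$\widetilde O\big(A\kappa T^{1-\gamma/6}\big)+O\Big(\kappa\,\frac{\log T}{\log\log T}\,C\Big)$$
*against every adversary.*

*Proof.* Let $D=\max\{16,\lceil T^{1/6}\rceil\}$ and $\epsilon_0=8A\kappa T^{-\gamma/6}$. We may assume $\epsilon_0\le1$. Given $\epsilon\in[\epsilon_0,1]$, set $\eta=\epsilon/(8\kappa)$ and $\tau=\eta/2$.

The assumed player for $(D,\eta)$ has expected average regret at most $\epsilon/4$. So with probability at least $1/2$ it plays a *good* action, meaning one with gap at most $\epsilon/2$.

We turn this player into a randomized query algorithm. Sample its next action from the conditional law given its history, and query that action. On answer $u$, begin the next step by giving the player a fresh Bernoulli reward with mean $(1-\eta)u+\eta/2$, clipped to $[0,1]$.

If $|u-\mu(a)|\le\tau$, this mean equals $(1-\eta)\mu(a)+\eta z$ for some $z\in[0,1]$. A fixed-rate adversary can specify such a $z$ for every action at once. Hence every accurate answering strategy is reproduced by some fixed-rate adversary.

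Let $B_\epsilon$ run $w=\lceil n+\log_2(P/\beta)\rceil$ independent copies in lockstep. It outputs the queried action with the largest answer. If the transcript is accurate and contains a good action, the output has gap at most $\epsilon/2+2\tau\le\epsilon$.

We next show that TENURE is unlikely to return an accurate transcript without a good action. The argument is the usual one for parallel repetition of interactive proofs.

For a partial transcript $h$ of one copy, let $V(h)$ be the supremum, over answering strategies, of the probability of completing $h$ to an accurate transcript with no good action. Then $V(\emptyset)\le1/2$. If $\omega$ denotes the random choices of the next step, then
$$V(h)\ge\mathbb E_\omega\Big[\sup_uV(h,\omega,u)\Big].$$

Fix a stack and slots $t_1<\dots<t_D<n$. Suppose that, just after the push in slot $t_i$, the stack consists of the entries born in $t_1,\dots,t_i$. In that case let $Z_i$ be the product of $V$ over the $w$ copies, evaluated once that slot's answers are recorded. Otherwise let $Z_i=0$. Put $Z_0=V(\emptyset)^w$.

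The stack at the start of slot $t_i$ is determined before that slot's coins are drawn, and these coins are independent across copies. The displayed inequality therefore gives $\mathbb EZ_i\le\mathbb EZ_{i-1}$. So $\mathbb EZ_D\le2^{-w}$.

An accurate returned transcript with no good action makes $Z_D=1$ for some stack and some set of slots. This has probability at most $P2^n2^{-w}\le\beta$.

The proof of Theorem 6 now applies, with $16\kappa$ in place of $\kappa$. Its middle term is $\widetilde O(T^{1/3+\gamma/3+o(1)})$, which is $\widetilde O(T^{1-\gamma/6})$. ∎

This reduction runs in polynomial time, given a sampler for the player's next action. If the player's guarantee holds against adversaries who see its past coins, it suffices to save and restore its state.

### 4.3 Errors proportional to the gap

**Theorem 8.** *Suppose that for every $\epsilon\in[1/T,1]$ there is a deterministic query algorithm $B_\epsilon$, of depth $D$ and width $w$, whose output has gap at most $\epsilon$ whenever the answer to each query $a$ has error at most $(\epsilon+\Delta(a))/\kappa$. Let $D'=D\lceil1+\log_2T\rceil$. Then some player has regret at most*
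$$\widetilde O\Big(\kappa\sqrt{wD^{1+o(1)}T}\Big)+O\Big(\kappa\,\frac{\log D'}{\log\log D'}\,C\Big).$$

*Proof.* Given a reference value $v$, replace each batch of $B_\epsilon$ by successive batches at resolutions $x=1,\frac12,\dots,\epsilon$. At resolution $x$, query each remaining action with allowed error $x/(2\kappa)$. If its answer is below $v-2x$, or if $x=\epsilon$, remove the action and pass this answer to $B_\epsilon$. The new algorithm has depth at most $D'$, tolerance $\tau=\epsilon/(2\kappa)$ and scales $\sigma=x/\epsilon$.

Suppose that $v\le\mu^\star+\epsilon$ and the transcript is accurate. An action removed at a resolution $x\ge2\epsilon$ then has $\Delta(a)\ge2x-x/2-\epsilon\ge x$. So all answers passed to $B_\epsilon$ are admissible, and its output has gap at most $\epsilon$.

*The player.* Take the parameters of Section 3 for depth $D'$. Write $N=Z/\epsilon^2$, where $Z$ does not depend on $\epsilon$, and let $Z'=4(H+1)2^mZ$. Use the player of Theorem 6 with three changes.

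- The first epoch length $E_1$ is the least power of two that is at least $Z'$. We may assume $E_1\le T$, since otherwise the bound is trivial.
- Epoch $e$ uses the powers of two $\epsilon\in[\epsilon_e,1]$, where $\epsilon_e$ is the smallest one with $Z'/\epsilon_e^2\le E_e$.
- The reference value $v_e$ is the average observed reward in the free rounds of epoch $e-1$, and $v_1=0$.

For the analysis, complete the last epoch without corruption. Each round is free with probability at least $3/4$. So with high probability at least half of every epoch is free.

*Free rounds.* Let $X_e$ be their regret in epoch $e$. Azuma's inequality gives
$$v_{e+1}-\mu^\star\le O(\eta_e+\epsilon_e),\qquad \mu^\star-v_{e+1}\le O(X_e/E_e+\eta_e+\epsilon_e).\tag{1}$$
As in Theorem 6, the list from epoch $e$ contains an action with gap $O(\epsilon_e+\kappa L\eta_e+(v_e-\mu^\star)_+)$. Also $\sum_eE_e\epsilon_e=O(\sqrt{Z'T})$. Fact C and the first inequality in (1) now give
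$$\sum_eX_e\le\widetilde O(\sqrt{Z'T})+O(\kappa LC).\tag{2}$$

*Measurement rounds.* Consider a query $a$ at resolution $x<1$, in an entry born in slot $t$. The entry just below it was born in some slot $s<t$ and recorded an answer of at least $v_e-4x$ for $a$. Let $j$ be the last level that this lower entry passed before slot $t$. Its next check has not finished, so $t<s+2^{j+m+1}$. Lemma 3 gives
$$\Delta(a)\le(\mu^\star-v_e)_++5x+\eta^*(t),$$
where $\eta^*(t)$ is the maximum of $\eta(I)$ over intervals with $\mathrm{dist}(t,I)\le2^{m+1}|I|$. For $x=1$ this bound is trivial.

Bounding the maximum by a sum over the $H+1$ levels gives
$$\frac1n\sum_{t<n}\eta^*(t)\le10\,(H+1)2^m\eta_e .$$
The selection probabilities of one query sum to at most $LS\epsilon^2/x^2$. So the conditional expected regrets of one instance sum to at most
$$\frac{Z}{2\epsilon^2}\Big[(\mu^\star-v_e)_++5\epsilon+10\,(H+1)2^m\eta_e\Big].$$
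Summing over $\epsilon\ge\epsilon_e$ gives $O\big(E_e(\mu^\star-v_e)_++E_e\epsilon_e+C_e\big)$. By (1) and (2), the sum over epochs is again $\widetilde O(\sqrt{Z'T})+O(\kappa LC)$. Fact B transfers this bound to the realized regret. ∎

### 4.4 Classes of bounded eluder dimension

Following Russo and Van Roy (2013), call a sequence $a_1,a_2,\dots$ *$x$-independent* if for every $i$ there are $f,f'\in\mathcal F$ with
$$\sum_{j<i}(f(a_j)-f'(a_j))^2\le x^2\qquad\text{and}\qquad|f(a_i)-f'(a_i)|>x .$$

**Corollary 9.** *Let $\mathcal F$ be compact. Suppose that every $x$-independent sequence with $x\ge1/(2T)$ has length at most $d$, where $d\ge1$. Then some player has regret $\widetilde O(d^{1+o(1)}\sqrt T)+O(\sqrt d\,\log(d\log T)\,C)$.*

*Proof.* Let $\kappa=1+8\sqrt d$ and $\epsilon\ge1/(2T)$. Call $f\in\mathcal F$ *consistent* if every past answer $u_j$ satisfies
$$|u_j-f(a_j)|\le(\epsilon+\max f-f(a_j))/\kappa .$$
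In step $i$, choose a consistent $f_i$ and an action $a_i$ that maximize $f_i(a_i)$, and query $a_i$.

Suppose the answers are admissible, so that $\mu$ is consistent. Put $z_i=f_i(a_i)-\mu(a_i)$. This is at least both $\Delta(a_i)$ and $\max f_i-\mu^\star$. For $j<i$ and $y=|f_i(a_j)-\mu(a_j)|$, consistency of $f_i$ and $\mu$ gives
$$\kappa y\le2\epsilon+z_i+2z_j+y .$$
If $z_i,z_j\in(x,2x]$ for some $x\ge\epsilon$, it follows that $y\le x/\sqrt d$. So $d+1$ indices with $z_i\in(x,2x]$ would form an $x$-independent sequence.

Hence one of the first $d\lceil\log_2(1/\epsilon)\rceil+1$ queries has $z_i\le\epsilon$. Since $\kappa\ge9$, the query with the largest answer has gap at most $2\epsilon$. Run this algorithm with $\epsilon/2$, and apply Theorem 8 with $2\kappa$ and $w=1$. ∎

## 5 A Matching Lower Bound

**Theorem 10.** *Let $T=2^H$, and let $k\ge1$ satisfy $D:=(8H^4)^k\le T$. There is a class of Bernoulli bandits with the following properties.*

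1. *A deterministic query algorithm of depth $D$ and width $8H^2$ finds an optimal action from any $\frac1{100}$-accurate answers.*
2. *For every player there are an instance and an adversary such that, with probability at least $1/2$, the regret is at least $T/4$ while $C\le2T/k$.*

Answering each query by repeated sampling gives fixed-rate regret $O(DH^2\log(DHn))+200\,\eta n$ at every horizon $n$. On the other hand, by the second property, any high-probability guarantee $R+\kappa'C$ at horizon $T$ has
$$R\ge\frac T8\qquad\text{or}\qquad\kappa'\ge\frac k{16}=\Omega\Big(\frac{\log D}{\log\log T}\Big).$$

Taking $D\approx T^\xi$ for a small constant $\xi$ shows that the factor in Theorem 7 is optimal. The factor in Theorems 1 and 6 is optimal even if quasi-polynomially many rounds in $D$ are allowed. A constant factor requires $T\ge\exp(D^{\Omega(1)})$.

### 5.1 The class

A *dial* has a position $x\in\mathbb Z_{4k}$ and two arms, with means
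$$\tfrac38+\tfrac18\cos\tfrac{\pi x}{2k}\qquad\text{and}\qquad\tfrac38+\tfrac18\sin\tfrac{\pi x}{2k}.$$
Moving a dial one step changes each mean by at most $1/(5k)$. A guess of the position is *correct* if its cyclic distance from $x$ is less than $k$.

Take a tree of depth $D$. Each internal node owns $4H$ dials of each *type* $j\in\{1,\dots,H\}$. It has one child for every vector of guesses for its $4H^2$ dials. A child is *correct* if all its guesses are.

Each leaf owns one arm. Its mean is $3/4$ if every non-root node on its path is correct, and $1/4$ otherwise. The class contains one instance for each assignment of dial positions. Every suboptimal arm has gap at least $1/4$.

Answers of accuracy $1/100$ locate a dial's point on the unit circle to within distance $0.12$. The nearest position is then a correct guess. Walking down the tree proves the first property.

### 5.2 The adversary

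Number the rounds $0,\dots,T-1$. In this section, *interval* means a dyadic interval of rounds of length $2^j$, with level $j\in\{1,\dots,H\}$. A node is *born* in the first round in which the player pulls an arm owned by it or by one of its descendants.

Give every dial an independent uniform position $x$ and an independent uniform sign $\zeta\in\{\pm1\}$. For each pair of intervals $I\subsetneq I'$, independently draw a *link* from $I$ into $I'$ with probability $1/H^2$.

Let $h(I)$ be the number of links on the longest directed path starting at $I$, capped at $k$. Define $h_t(I)$ in the same way, using only links into intervals that end before round $t$.

In round $t$, a type-$j$ dial of a node born in round $s<t$ *shows* the position
$$x-\zeta\,\big(h(I)-h_t(I)\big),$$
where $I$ is the level-$j$ interval containing $s$. For unborn nodes, use $s=t$. The adversary gives each dial's arms the means of the position shown, and does not alter the leaves. Thus a dial starts displaced by $h(I)$ steps and drifts to its true position as the links come into use.

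**Lemma 11.** $\mathbb EC\le T/(3k)$.

*Proof.* Let $Y_t$ be the number of links among the $H$ intervals that contain $t$. Then $\mathbb EY_t\le1/2$.

Consider a path that starts at an interval containing $s\le t$. Each interval on it either ends before $t$ or contains $t$, and those of the first kind come first. So $h(I)-h_t(I)\le1+Y_t$. Therefore $c_t\le(1+Y_t)/(5k)$. ∎

### 5.3 No correct path is found

We analyze the modified game in which every leaf has mean $1/4$. It can be coupled with the real game until an optimal leaf is pulled. So it suffices to bound the probability of such a pull in the modified game.

In that game, the positions of an unborn node have not affected the player's observations. Given the signs, the links and the past, the position $z=x-\zeta h(I)$ shown at birth is therefore uniform. Equivalently, we may draw all values $z$ independently and uniformly, show $z+\zeta h_t(I)$, and define $x=z+\zeta h(I)$.

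In this description, two kinds of randomness do not affect the observations until $I$ has ended: the links into $I$, and the signs of the dials that use $I$.

**Lemma 12.** *With probability at least $1-1/T$, no correct node is born*

*(a) in the same round as its parent, or*

*(b) in an interval $I$ that contains its parent's birth and has $h(I)=k$.*

*Proof.* Fix the round of birth and the depth of the node. In case (a), the guesses are independent of the parent's uniform positions. They are all correct with probability at most $2^{-4H}$.

In case (b), also fix the level $j$ of $I$. Condition on the links, the values $z$ and the history up to the guess. The signs of the parent's $4H$ dials of type $j$ are still independent and uniform. The two possible positions $z\pm k$ of each such dial are antipodal, so a guess is correct for at most one of them. The probability is again at most $2^{-4H}$.

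A union bound gives $DT(H+1)2^{-4H}\le1/T$. ∎

Fix a born node $v$. Say that an interval has *rank $0$ for $v$* if it contains the births of two consecutive nodes on the path from the root to $v$. Say that it has *rank $r+1$* if an interval of rank $r$ links into it. An interval may have several ranks. Let $b=4H^3$.

**Lemma 13.** *With probability at least $1-2/T$, the following holds for all born nodes $v$, intervals $I$ and $r<k$. If $I$ has at least $b$ proper subintervals of rank $r$ for $v$, then $I$ has rank $r+1$ for $v$.*

*Proof.* Fix $I$. Ranks inside $I$ depend only on the part of the path born by the end of $I$. So we need only consider the at most $(D+1)T\le2T^2$ nodes born by then.

Condition on all randomness except the links into $I$. This determines those nodes and the ranks of all proper subintervals of $I$. For each node and each $r$, the failure probability is at most $(1-H^{-2})^b\le e^{-4H}$.

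There are fewer than $T$ intervals, and $k\le T$. The total is at most $2T^4e^{-4H}\le2/T$. ∎

**Lemma 14.** *Assume the conclusion of Lemma 13. If the nodes on the path to a born leaf have distinct birth rounds, then some interval has rank $k$ for that leaf.*

*Proof.* Call an interval *$r$-free* if none of its subintervals, including itself, has rank $r$. We show by induction on $r\le k$ that an $r$-free interval contains at most $(2bH)^r$ births from the path.

For $r=0$, an interval containing two births contains two consecutive ones, and so has rank $0$.

Now let $I$ be $(r+1)$-free. If it is also $r$-free, we are done. Otherwise, by Lemma 13, it has at most $b$ subintervals of rank $r$, counting itself. Mark these and all their ancestors within $I$. At most $bH$ intervals are marked.

The unmarked halves of marked intervals partition $I$ into at most $2bH$ pieces. Each piece is a single round or an $r$-free interval. This completes the induction.

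The path has $D+1>(2bH)^k$ births, so the interval of all rounds is not $k$-free. ∎

*Proof of Theorem 10.* Assume the conclusions of Lemmas 12 and 13, and suppose that an optimal leaf is pulled. By Lemma 12(a), the births on its path are distinct. By Lemma 14, some interval has rank $k$.

Following its links backwards, we reach an interval $I$ of rank $0$ with $h(I)=k$. This interval contains the births of a correct node and of its parent, which contradicts Lemma 12(b).

So with probability at least $1-3/T$ no optimal arm is pulled, and the regret is at least $T/4$. By Lemma 11 and Markov's inequality, $C\le2T/k$ with probability at least $5/6$. Both events hold together with probability more than $1/2$. Averaging over the positions, signs and links yields a fixed instance and adversary. ∎

## 6 Discussion

### 6.1 Scope of the results

Theorem 7 reduces the search for the coefficient of $C$ to the fixed-rate case, up to a factor $\log T/\log\log T$, whenever a polynomial loss in the uncorrupted learning time is acceptable. The reverse reduction is immediate, since a fixed-rate adversary has $C\le\eta T$.

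The lower bound concerns the worst class. For particular classes, such as $K$ independent arms, only a constant factor is lost.

Section 3 never uses the fact that the measured quantity is a reward. It applies to any $[0,1]$-valued statistic of a round whose mean is shifted by at most $c_t$. One example is a statistic of a policy's trajectory in episodic reinforcement learning.

### 6.2 Open questions

We do not know the best exponent of $T$ in Theorem 7. Our regret bounds are worst-case, and it would be useful to have a version of Theorem 8 that preserves logarithmic, gap-dependent regret. Finally, the class in Theorem 10 is artificial, and we do not know whether timing is worth more than a constant factor in any natural class.

## Appendix: Concentration Inequalities

**Fact A** (Freedman, 1975). Let $X_t$ be martingale differences with $|X_t|\le1$, whose conditional variances sum to at most $v$. For $0<x\le1$,
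$$\Pr\Big[\Big|\sum_tX_t\Big|\ge xv\Big]\le2e^{-x^2v/3}.$$

**Fact B.** Let $X_t\in[0,1]$ be adapted, with conditional means $\bar X_t$. Each of the following holds with probability at least $1-\beta$:
$$\sum_tX_t\le2\sum_t\bar X_t+\ln\tfrac1\beta,\qquad\sum_t\bar X_t\le2\sum_tX_t+2\ln\tfrac1\beta .$$
Both follow from Markov's inequality, because $e^{X_t-2\bar X_t}$ and $e^{\bar X_t/2-X_t}$ have conditional mean at most one.

**Fact C.** Run Exp3.P on a list of $q$ actions during the free rounds of an epoch with length at most $E$ and corruption $C_e$. With probability at least $1-\beta$, every listed action $a$ satisfies
$$\sum_{t\text{ free}}\big(\mu(a)-\mu(a_t)\big)\le2C_e+O\big(\sqrt{qE\log(2q/\beta)}\big).$$

To see this, recall that Exp3.P has realized regret $O(\sqrt{qE\log(2q/\beta)})$ with probability $1-\beta/2$ against any adaptive sequence of $E$ reward vectors in $[0,1]^q$ (Auer et al., 2002; Bubeck and Cesa-Bianchi, 2012, Chapter 3). Pad the free rounds to length $E$ with zero rewards. Azuma's inequality replaces the realized rewards by $\mu_t$ within the same error. Replacing $\mu_t$ by $\mu$ then costs at most $2C_e$.
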